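# A Tight Lower Bound for Cost-Oblivious Rounding in Generalized Caching

Claude

*Autonomous unpublished manuscript*

In generalized caching, pages of different sizes and fetching costs compete for a cache of size $k$. Adamaszek, Czumaj, Englert, and Räcke obtained an $O(\log k)$-competitive algorithm by rounding a fractional solution online at the loss of a constant factor. Their rounding groups the pages by cost, and it protects expensive pages at the expense of cheap ones.

We show that a constant loss is impossible without knowing the costs. Every randomized online algorithm that rounds arbitrary feasible solutions of the same linear program, over an unbounded set of pages and without access to the costs, loses a factor of $\Omega(\log\log k/\log\log\log k)$. This bound is tight. We give an online rounding in which every single eviction has probability at most $O(\log\log k/\log\log\log k)$ times its fractional value.

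Additional Key Words and Phrases: Online rounding, knapsack cover inequalities, quasi-uniform sampling

## 1 INTRODUCTION

An instance of the *generalized caching problem* consists of a cache size $k$ and a sequence of requests to pages. A page $p$ has a size $w_p\in[1,k]$ and a cost $c_p\ge 0$. Each requested page must be brought into the cache, and other pages may have to be evicted to keep the total size at most $k$. We charge $c_p$ for each eviction of $p$. An *online* algorithm makes its decisions without seeing later requests.

The known algorithms with polylogarithmic competitive ratio work in two stages. The first maintains a fractional solution to a linear program, and the second rounds it to a random sequence of cache states. The second stage need only lose a constant factor [1]. This guarantee, however, concerns one cost function that is given to the rounding algorithm. It allows an individual page to be evicted far more often than in the fractional solution.

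It is natural to ask for more. Can every eviction be made with probability at most a constant times its fractional value? Such a rounding would be *cost-oblivious*, a term we borrow from [4]. It would be good for all cost functions at once, including costs that change between requests or become known only afterwards. We show that it does not exist, and we determine the smallest possible loss up to a constant factor.

| | upper bound | lower bound |
|---|---|---|
| costs known | $O(\log k)$ [3], $O(1)$ [1] | $\Omega(1)$ |
| cost-oblivious | $\boldsymbol{O(\log\log k/\log\log\log k)}$ | $\boldsymbol{\Omega(\log\log k/\log\log\log k)}$ |

Table 1. The loss of online rounding for pages of arbitrary sizes. Bold entries are proved in this paper.

### 1.1 Related Work

Fiat et al. [11] show that the randomized competitive ratio for uniform sizes and costs is $\Theta(\log k)$. Bansal, Buchbinder, and Naor extend the upper bound to arbitrary costs [2]. For arbitrary sizes and costs they give an $O(\log k)$-competitive fractional algorithm and a rounding that loses another factor of $O(\log k)$ [3]. Adamaszek et al. [1] remove this second factor. Their treatment of large pages is simple when costs are monotone in the sizes. For general costs it requires a separate labeling for every cost class.

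The dependence of the rounding on the costs is an obstacle in later work on pages of uniform size. Levy, Touitou, and Rosenberg [12] learn the costs from samples and have to repair their rounding whenever an estimate changes. Chiplunkar et al. [10] minimize the largest number of faults on any page, and their randomized rounding loses a factor logarithmic in the number of pages.

In geometric covering, a rounding that picks each object with probability at most a small multiple of its fractional value is called *quasi-uniform*. The technique is due to Varadarajan [13] and was refined by Chan et al. [9]. Bhore, Gupta, and Kumar [5] adapt it to online hitting set. In caching, the objects available for covering also appear and disappear over time.

The closest negative results that we know are due to Cardinal et al. [6, 7]. They show that bottomless rectangles cannot be colored semi-online, with a bounded number of colors, so that every deeply covered point sees two colors. The period between two requests to a page can be viewed as such a rectangle, with the page size as its height. Those results concern deterministic colorings with arbitrarily many heights. Here we have to bound probabilities, and only about $\log k$ essentially different heights are available.

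### 1.2 Results and Techniques

Our main result is that cost-oblivious online rounding loses a factor of $\Omega(\log\log k/\log\log\log k)$. It holds for integer sizes and costs in $\{0,1\}$, and it allows any additive constant that depends only on $k$. The same inputs can be rounded with constant loss online if the costs are known, and with loss 2 offline if they are not.

The result concerns algorithms that must round every feasible fractional solution. The solutions we construct are not those of the primal-dual algorithm in [3], and they use an unbounded number of distinct pages.

The proof is based on a game in which pages are kept on a stack, with sizes growing geometrically towards the top. The adversary repeatedly forces the eviction of one of the topmost pages. If the algorithm evicts the upper ones, the adversary keeps them and exchanges the pages underneath. If it evicts the lower ones, the adversary keeps those and rebuilds everything above. We apply this idea recursively and obtain a loss of $\Omega(M)$ with a stack of height $M^{O(M)}$.

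We also give an algorithm that matches the lower bound for every feasible fractional solution. From [1] it takes the size classes, the separate treatment of large pages, and the view of fractional values as labeled points. From quasi-uniform sampling [9, 13] it takes the idea of sampling first and then assigning each failure to a point that can be responsible for only a few of them. The new part is an online rule for this assignment, which compares the order of the points by size with their order by age.

## 2 THE LINEAR PROGRAM

We use the linear program of [1, 3]. Throughout, $k$ is a sufficiently large integer and the cache is initially empty. Let $p_t$ be the page requested in step $t$, let $B(t)=\{p_1,\dots,p_t\}$, and write $w(S)=\sum_{p\in S}w_p$.

A *fractional solution* specifies in step $t$ a value $x_p\in[0,1]$ for each $p\in B(t)$, the fraction of $p$ that is missing from the cache. The value of $p_t$ is 0, and no other value is smaller than in the previous step. The values must satisfy the knapsack cover inequalities

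$$\sum_{p\in S}\min\{w_p,\,w(S)-k\}\,x_p\ \ge\ w(S)-k\qquad\text{for all } S\subseteq B(t)\text{ with } w(S)>k. \tag{1}$$

The *$i$-th period* of $p$ lasts from its $i$-th request until just before its next request, or until the end of the input. We denote the last value of $x_p$ in this period by $x(p,i)$. The fractional cost is $\sum_{p,i}c_p\,x(p,i)$.

An *online rounding algorithm* receives in each step the request, its size, and the current values. It maintains a random cache state that contains $p_t$ and has total size at most $k$. It is *cost-oblivious* if it does not receive the costs. The input may depend on the algorithm but not on its random choices.

**Theorem 2.1.** *For every cost-oblivious online rounding algorithm there are request sequences with integer sizes, fractional solutions, and costs in $\{0,1\}$, such that the fractional cost is arbitrarily large and the expected cost of the algorithm exceeds it by a factor of $\Omega(\log\log k/\log\log\log k)$. The number of distinct pages grows with the length of the input.*

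**Theorem 2.2.** *There is a cost-oblivious online rounding algorithm that loads pages only when they are requested and that, for every fractional solution, evicts each page $p$ during its $i$-th period with probability at most $O(\log\log k/\log\log\log k)\cdot x(p,i)$.*

We prove Theorem 2.1 in Section 3 and Theorem 2.2 in Section 4. We write $a^+=\max\{a,0\}$.

## 3 THE LOWER BOUND

Fix a probability space $\Omega$ and an integer $K\ge1$. For every power of two $j\ge 1$ we define a game $G_j$ between two players, Builder and Coverer. Its parameters are

$$\varepsilon_j=8j\cdot 32^{-j}\qquad\text{and}\qquad T_j=K\cdot 2^{15(j-1)} .$$

The game is played on a stack of *objects*, which is initially empty. An object is an *item* or an *anchor*. Each item $v$ carries an event $H(v)\subseteq\Omega$, which starts out empty. After any move Coverer may enlarge any of these events.

For a set of items $W$ let $H(W)=\bigcup_{v\in W}H(v)$. The *deficit* of $W$ with respect to a random variable $g\ge0$ is

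$$\operatorname{def}(W,g)=\mathbf E\big[(|W|-g)^+\cdot\mathbf 1_{\Omega\setminus H(W)}\big].$$

One should think of $H(v)$ as the event that page $v$ has been evicted. A small deficit then says that some page of $W$ is evicted in nearly all outcomes with $|W|>g$.

Builder has the following moves.

1. *Push an item* onto the stack.
2. *Push an anchor* onto the stack. Coverer must then announce *targets* $g_1,\dots,g_{T_j}$ for this anchor. These are non-negative random variables with expectation at most $j/2$.
3. *Delete* an object that has no anchor above it.
4. *Reset* an item $v$ that has no anchor above it and satisfies $\Pr[H(v)]\ge1/4$. This makes $H(v)$ empty.
5. *Test* the topmost anchor with an index $\tau$ that is larger than all indices used at this anchor before. The set $W$ of items above the anchor is called the *window*, and the move requires $|W|\le j$. Coverer must enlarge the events so that $\operatorname{def}(W,g_\tau)\le\varepsilon_j$.

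Builder wins as soon as some item has been reset $K$ times.

A pushed object receives a *position*, which it keeps. This is one more than the position of the current top object, or 1 if the stack is empty. Deletions can therefore leave unused positions inside the stack.

**Lemma 3.1.** *Builder has a strategy that wins $G_j$ within a number of moves bounded in terms of $j$ and $K$, and that uses no position larger than $L_j=2^jK^{j-1}j^{10j}$.*

Section 3.1 derives the lower bound from this lemma, and Section 3.2 proves the lemma.

### 3.1 Turning a Play into a Request Sequence

Let $M$ be the largest power of two with $\log_2 k\ge M^{12M}+1$. Then $M=\Omega(\log\log k/\log\log\log k)$. We set $m=M/2$ and play $G_M$ with $K=M$, so that $L_M\le M^{12M}$.

Fix a cost-oblivious rounding algorithm, and let $\Omega$ be the space of its random choices. An item at position $\ell$ is a page of size $2^\ell$. The total size $A$ of the items on the stack is thus always less than $k$. We let $H(v)$ be the event that the algorithm has evicted $v$ since the latest request to $v$. All targets are the constant $m$.

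The moves of Builder are translated as follows.

- To push an item, we request a new page of the appropriate size.
- To reset an item, we request it again.
- To test a window $W$ with $|W|>m$, we let $D$ be the size of its smallest item and request a new *filler* page of size $k-A+D$. This size lies in $[1,k]$.
- The remaining moves create no request.

In each step the requested page has value 0, the other items on the stack have value $1/m$, and all remaining pages have value 1.

**Claim 3.2.** *These values form a fractional solution, and the events $H(v)$ are legal answers of Coverer.*

*Proof.* A value decreases only when its page is requested. To check (1), consider a set $S$ with $\Delta=w(S)-k>0$. Let $S_0$ contain the pages of $S$ that are on the stack or are currently requested, and let $S_1=S\setminus S_0$. The pages of $S_1$ have value 1 and contribute at least $\min\{w(S_1),\Delta\}$. Hence we are done unless

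$$\Delta_0:=\Delta-w(S_1)=w(S_0)-k>0 .$$

In this case the current request is a filler. The filler and the stack have total size $k+D$, so $\Delta_0\le D$. Moreover $S_0$ contains all of $W$, because every item of $W$ has size at least $D$. Each of these more than $m$ items contributes at least $\Delta_0/m$, which gives (1).

A test with $|W|\le m$ has deficit 0. In any other test the algorithm holds the filler, so stack items of total size at least $D$ are missing from its cache. The sizes of the items below $W$ are distinct powers of two smaller than $D$, and they add up to less than $D$. Therefore $H(W)=\Omega$, and the deficit is again 0. □

*Proof of Theorem 2.1.* Builder follows Lemma 3.1 until some item $v$ has been reset $M$ times. The resulting input is determined by the events $H(\cdot)$ as subsets of $\Omega$, so it does not depend on the actual random choices. We then discard the stack and request a new page of size $k$, giving all other pages value 1.

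The algorithm evicts $v$ with probability at least $1/4$ in each of $M$ periods. The fractional value of $v$ is at most $1/m$ in each of these periods and is 1 in its last period. Thus $1\le\sum_i x(v,i)\le3$.

We repeat this construction any number of times with new pages. Finally we give cost 1 to the winning item of each repetition and cost 0 to all other pages. This choice cannot affect a cost-oblivious algorithm. Its expected cost is at least $M/12$ times the fractional cost, and the fractional cost is at least the number of repetitions. □

Since the input is finite, the zero costs can be replaced by sufficiently small positive ones. All nonzero fractional values are at least $1/k$, so the rounding of [1] applies and loses a constant factor when it is given the costs.

The lower bound is also not caused by an integrality gap. View the time that an item spends on the stack during one period as a segment. A filler request has to be covered by a segment that contains it and has size at least $D$. This is an instance of priority line cover, and the value $1/m$ on every segment is a fractional cover. The natural LP for this problem has integrality gap at most 2 for all non-negative costs [8, Theorem 3]. By LP duality there is a random cover that contains each segment with probability at most $2/m$. Evicting these segments and the pages of value 1 is an offline cost-oblivious rounding with loss 2.

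### 3.2 Doubling the Window Size

We prove Lemma 3.1 by induction. For $j=1$, Builder pushes an anchor and an item $v$, and then alternates between testing and resetting $v$. After a test with target $g\ge 0$ we have

$$\tfrac14=\varepsilon_1\ \ge\ \operatorname{def}(\{v\},g)\ \ge\ \mathbf E[(1-g)^+]-\Pr[H(v)]\ \ge\ \tfrac12-\Pr[H(v)] .$$

So every reset is legal, and Builder wins with $T_1=K$ tests and $L_1=2$ positions.

Now let $\sigma$ be a strategy for $G_j$ as in the lemma. We construct a strategy for $G_{2j}$, whose play we call the *real play*. Set

$$\varepsilon=\varepsilon_j,\qquad \varepsilon'=\varepsilon_{2j}=\frac{\varepsilon^2}{4j},\qquad \delta=\frac{\varepsilon'}{j},\qquad R=\frac{2j}{\varepsilon}=\frac{32^j}{4},\qquad Z=2^{15j}.$$

These numbers satisfy

$$\varepsilon'\le\frac{\varepsilon}{8},\qquad 2R\varepsilon'=\varepsilon,\qquad \frac{j}{\delta Z}\le\frac{\varepsilon}{2},\qquad T_{2j}=Z\,T_j . \tag{2}$$

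Builder simulates several plays of $G_j$, all following $\sigma$. One *outer play* supplies the upper parts of the real windows, and many *inner plays* supply the lower parts. The items of all these plays are real items with their real events. We must provide legal answers of Coverer in every simulated play. A win in any of them is then a win in the real play.

#### 3.2.1 Building a Pile

An inner play runs on top of the real stack until it is *suspended*. At that moment it leaves a *record* $(a,\tau,W,E)$. Here $a$ is its topmost anchor, $\tau$ is an index that is still available at $a$, $W$ is the set of items above $a$, and $E$ is the current event $H(W)$.

The *slack* of the record is the random variable that equals $j$ on $E$ and $(g_\tau-|W|)^+$ outside $E$, where $g_\tau$ is the real target of $a$. Informally, it is the number of items that can be put on top of $W$ before one of them has to be evicted.

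A *pile* is a sequence of suspended inner plays, each lying on top of the previous one. Its slack is the pointwise minimum of $j$ and the slacks of its records. To build a pile, we start with the empty sequence and add inner plays until the slack has expectation at most $j/2$.

A suspended play may later be *resumed*, and its record is then withdrawn. Section 3.2.2 will do this only if $\Pr[H(W)]\ge\Pr[E]+\delta$. In particular, a play suspended with $W=\emptyset$ is never resumed.

We now describe one inner play. Let $s$ be the slack of the part of the pile below it. All pushes, deletions, and resets are copied to the real play.

*Pushing an anchor.* The real Coverer announces targets $g_1,\dots,g_{T_{2j}}$, each with expectation at most $j$. If $\mathbf E[(g_\tau-s)^+]>j/2$ for some $\tau$, we suspend the play with this index and the empty window. This completes the pile, because

$$\mathbf E[\min\{s,g_\tau\}]=\mathbf E[g_\tau]-\mathbf E[(g_\tau-s)^+]<j/2 .$$

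Otherwise we split the indices into $T_j$ consecutive blocks of length $Z$. The $i$-th target of the inner play is the average of $(g_\tau-s)^+$ over the $i$-th block. This is a legal target in $G_j$.

*Testing with index $i$.* Let $W$ be the window. We go through the indices $\tau$ of the $i$-th block in increasing order and apply the first rule that fits.

- (a) If $\operatorname{def}(W,(g_\tau-s)^+)\le\varepsilon/2$, we skip $\tau$.
- (b) If $\operatorname{def}(W,g_\tau)\ge\varepsilon/4$, we make a real test with index $\tau$.
- (c) Otherwise we suspend the play with index $\tau$ and window $W$. If it is resumed, we continue with the next index.

The simulated test ends when the block is exhausted.

**Claim 3.3.** *When a test of an inner play ends, its deficit is at most $\varepsilon$.*

*Proof.* Rule (b) reduces $\operatorname{def}(W,g_\tau)$ from at least $\varepsilon/4$ to at most $\varepsilon'\le\varepsilon/8$. As $|W|\le j$, this increases $\Pr[H(W)]$ by at least $\varepsilon/(8j)\ge\delta$. After rule (c) the play continues only if $\Pr[H(W)]$ has increased by at least $\delta$. The event $H(W)$ never shrinks during the test. Hence all but at most $1/\delta$ indices are skipped.

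At the end of the test, $\operatorname{def}(W,(g_\tau-s)^+)$ is at most $\varepsilon/2$ for the skipped indices and at most $j$ for the others. The deficit is convex in the target. For the average target it is therefore at most $\varepsilon/2+j/(\delta Z)\le\varepsilon$. □

**Claim 3.4.** *A pile contains at most $R$ inner plays.*

*Proof.* Every record except possibly the last comes from rule (c). Write $g=g_\tau$. Outside $E$, such a record lowers the slack by

$$\big(s-(g-|W|)^+\big)^+=\big(|W|-(g-s)-(|W|-g)^+\big)^+\ \ge\ \big(|W|-(g-s)^+\big)^+-(|W|-g)^+ .$$

The expected slack therefore drops by at least $\operatorname{def}(W,(g-s)^+)-\operatorname{def}(W,g)$. This is more than $\varepsilon/4$, since rules (a) and (b) did not apply. The expected slack starts at $j$, so it is at most $j/2$ after $R=2j/\varepsilon$ such records. □

#### 3.2.2 Running the Outer Play

Pushes, deletions, and resets of outer items are copied to the real play. Outer anchors are represented by piles.

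*Pushing an anchor.* We build $T_j$ piles, one on top of the other, and number them from the top. The slack of the $i$-th pile is the $i$-th target. By construction it is legal in $G_j$.

*Deleting an anchor.* We delete the objects of its remaining piles from the top down.

Every real anchor belongs to a pile of an outer anchor. It follows that all these deletions and resets are legal in the real play.

*Testing with index $i$.* Let $P$ be the outer window. We delete the piles of the tested anchor whose numbers are smaller than $i$. Then we process the records of the $i$-th pile from the top down.

When we reach a record $(a,\tau,W,E)$, the topmost real anchor is $a$. Its window is $W\cup P$, which has at most $2j$ items. We make a real test with index $\tau$ and distinguish two cases.

- If now $\Pr[H(W)]<\Pr[E]+\delta$, we delete the objects of this inner play from the top down and go on to the next record.
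- Otherwise we *roll back*. We delete the items of $P$, return the entire simulation to the moment at which the record was made, and resume the inner play that made it. All later simulated moves, including those of the outer play, are erased from the simulated history.

A rollback does not undo real moves, so we have to check that the restored simulation agrees with the real stack. The anchor $a$ has been on the stack ever since the record was made. By the rules of the game, nothing below $a$ has been deleted, reset, or tested in this time. The items of $W$ have not been deleted or reset either, because their play was suspended.

The real stack is therefore the same as when the record was made, except that the index $\tau$ has been used at $a$ and some events have grown. The resumed play does not need $\tau$ again. Each simulated play is waiting for Coverer's answer to a move, and the growth of the events becomes part of this answer.

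**Claim 3.5.** *If a test of the outer play ends without a rollback, its deficit is at most $\varepsilon$.*

*Proof.* Let $s$ be the slack of the pile. Consider an outcome $\omega$ that contributes to $\operatorname{def}(P,s)$ at the end of the test. Then $\omega\notin H(P)$ and $s(\omega)<|P|\le j$. So there is a record $(a,\tau,W,E)$ with $\omega\notin E$ and $s(\omega)=(g_\tau(\omega)-|W|)^+$. We assign $\omega$ to such a record, and note that

$$|P|-s(\omega)\ \le\ \min\{j,\ |W\cup P|-g_\tau(\omega)\}.$$

Let $E'$ be the event $H(W)$ immediately after the real test for this record. There was no rollback, so $\Pr[E'\setminus E]<\delta$. The assigned outcomes in $E'$ therefore contribute at most $j\delta=\varepsilon'$.

The other assigned outcomes were outside $H(W\cup P)$ after the real test. They contribute at most the deficit of that test, which is at most $\varepsilon'$. By Claim 3.4 and (2), the total is at most $2R\varepsilon'=\varepsilon$. □

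#### 3.2.3 Bounding the Number of Moves and the Positions

We have shown that all simulated plays are legal. Until Builder wins, each of them has bounded length by the induction hypothesis. There are at most $T_jR$ inner plays per outer anchor and at most $Z$ suspensions per inner move. Hence the simulated history, without its erased parts, always has bounded length. In particular, the number of real moves made without a rollback is bounded.

List the suspensions in the current history in chronological order. Write 1 for those that have been resumed and 0 for the others, and pad the string with zeros to a fixed length. A rollback changes a 0 into a 1 and keeps all earlier digits. No other step changes the string. The string thus increases lexicographically with every rollback, so the number of rollbacks is bounded too. Consequently Builder wins within a bounded number of moves.

An inner play uses at most $L_j$ positions above the object on which it was started. An outer object therefore needs at most $\Lambda=T_jRL_j$ positions above the previous top of the real stack. By induction over the pushes, an object at outer position $h$ is represented within the real positions up to $h\Lambda$. The largest real position is at most

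$$T_jRL_j^2\ \le\ K\,2^{20j}L_j^2\ =\ L_{2j}.$$

This completes the proof of Lemma 3.1. □

## 4 THE ONLINE ALGORITHM

Let $N=k+1$ and $\gamma=43$, and let $S=\{p\in B(t):\gamma x_p<1\}$. As in [1], we represent fractional values by points. A page $p\in S$ has $\lfloor\gamma Nx_p\rfloor<N$ *active points*. New points appear when $x_p$ grows. All points of $p$ disappear for good when $p$ is requested or leaves $S$.

We process these changes one at a time, in an order that depends only on the input. A point is *older* than another if it appeared earlier. The *class* of a page $p$, and of its points, is $\lfloor\log_2w_p\rfloor$. There are $L=\lfloor\log_2k\rfloor+1$ classes.

The algorithm *selects* points, and a selection is never withdrawn. It maintains two kinds of constraints.

- **A.** For every integer $r\ge1$, if a class has at least $6rN$ active points, then its selected active points belong to at least $r$ different pages. *(class constraints)*
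- **B.** For every $\theta$, if the classes $\theta,\theta+1,\dots$ together have at least $6N$ active points, then one of these points is selected. *(large pages constraints)*

After processing the changes of step $t$, the algorithm evicts every cached page that lies outside $S$ or has a selected active point. It then loads $p_t$ if necessary.

Section 4.1 shows that this gives valid cache states. Sections 4.2 and 4.3 show how to maintain A and B while selecting each point with small probability.

### 4.1 Evicting Enough Pages

The following argument is a variant of the proof of Lemma 3.3 in [1].

**Lemma 4.1.** *If constraints A and B hold, the cache state is valid.*

*Proof.* The requested page lies in $S$ and has no active points, so it is not evicted. Let $D=w(S)-k$. We may assume $D>0$, and we have to show that the pages with selected active points have total size at least $D$.

We have $\sum_{p\in S}\min\{w_p,D\}\le ND$. Indeed, for $D\ge1$ the sum is at most $k+D$, and for $D<1$ it equals $|S|D\le(k+D)D$. Together with (1) this gives

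$$\sum_{p\in S}\min\{w_p,D\}\,\frac{\lfloor\gamma Nx_p\rfloor}{N}\ \ge\ (\gamma-1)D=42D. \tag{3}$$

Let $\theta\ge0$ be the smallest integer with $2^\theta\ge D$. If the classes from $\theta$ upwards have at least $6N$ active points, constraint B yields a page of size at least $D$.

Otherwise these classes contribute less than $6D$ to (3). Let $X_iN$ be the number of active points in class $i$. Then $\sum_{i<\theta}2^{i+1}X_i\ge36D$. In particular $\theta\ge1$, and so $2^\theta<2D$. By constraint A, the pages with selected active points have total size at least

$$\sum_{i<\theta}2^i\,(X_i/6-1)\ \ge\ 3D-2^\theta\ \ge\ D. \qquad\square$$

### 4.2 Maintaining the Class Constraints

We sample points independently and repair the sample when it is too small. The repairs use the next lemma, in which a *pool* is the set of all points of some fixed classes.

**Lemma 4.2.** *Fix a pool, an integer $r\ge1$, and a sequence of calls, revealed online, at each of which the pool has at least $6rN$ active points. There is an online procedure after each call of which the selected active points of the pool belong to at least $r$ pages. It selects each point with probability at most $1/N$, and only at a call at which the pool has at least $4rN$ older active points.*

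*Proof.* We use labels $1,\dots,N$ and give each point at most one label, which it keeps. At a call, as long as some label occurs on fewer than $r$ active points, we give it to another active point of the pool. We exclude

- the $4rN$ oldest active points,
- the active points that already have a label, of which there are fewer than $rN$, and
- the points of pages on which this label is currently present, of which there are at most $(r-1)N$.

Fewer than $6rN$ points are excluded, so a suitable point exists. We choose it deterministically. One label is drawn uniformly at random at the start, and a point is selected when it receives this label. □

We will repeatedly use the following fact.

**Observation 4.3.** *Let $C_1\supseteq\dots\supseteq C_\ell$ be fixed sets of points, and consider a random property of sets that is inherited by subsets. The probability that some $C_i$ has the property equals the probability that $C_\ell$ has it.*

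The observation is useful because, once a point has appeared, the set of active points older than it can only shrink.

**Lemma 4.4.** *Constraint A can be maintained while selecting each point with probability at most $5/N$.*

*Proof.* When a point appears, we *sample* and select it with probability $1/N$, independently of everything else. For each class and each $r\ge1$ we run a copy of the procedure from Lemma 4.2. We call it whenever the class has at least $6rN$ active points but its sampled active points belong to fewer than $r$ pages. This ensures constraint A.

Consider a fixed set of at least $4rN$ simultaneously active points. A page with $a\le N$ points in this set has one of them sampled with probability at least $1-e^{-a/N}\ge a/(2N)$. The expected number of such pages is at least $2r$. By a Chernoff bound, there are fewer than $r$ of them with probability at most $e^{-r/4}$.

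Fix a point $v$. The copy for $r$ can select $v$ only if, at some time, the class has at least $4rN$ active points older than $v$ and the sampled ones among them belong to fewer than $r$ pages. By Observation 4.3 this has probability at most $e^{-r/4}$. Conditioned on the sample, the calls are fixed, and the copy selects $v$ with probability at most $1/N$. In total, $v$ is selected with probability at most $(1+\sum_{r\ge1}e^{-r/4})/N\le5/N$. □

### 4.3 Maintaining the Large Pages Constraints

Let $n=\lceil\ln L\rceil=\Theta(\log\log k)$. We call a point *higher* than another if its class is larger, or if the classes are equal and it is older. Thus a point that is both older and lower than $v$ has a strictly smaller class than $v$.

**Lemma 4.5.** *Let points from at most $L$ classes appear and disappear in any fixed sequence. There is an online procedure that selects each point with probability at most $120/\ln n$ and ensures that, whenever at least $n$ points are active, one of the $n$ highest active points is selected.*

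We first show how the lemma completes the algorithm.

*Proof of Theorem 2.2.* Each point independently becomes a *candidate* with probability $n/N$. We apply Lemma 4.5 to the candidates. This satisfies constraint B for $\theta$ whenever the classes from $\theta$ upwards contain at least $n$ active candidates.

For each $\theta$ we also run the procedure of Lemma 4.2 with $r=1$ on the pool formed by these classes. We call it when the pool has at least $6N$ active points but fewer than $n$ active candidates. Now constraint B always holds.

A fixed set of at least $4N$ points contains at least $4n$ candidates in expectation. By a Chernoff bound, it contains fewer than $n$ with probability at most $e^{-9n/8}\le1/L$. As in Lemma 4.4, each of the $L$ repair procedures therefore selects a given point with probability at most $1/(LN)$.

Including the selections for constraint A, each point is selected with probability at most $(6+120n/\ln n)/N$.

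If $\gamma x(p,i)\ge1$, the bound of the theorem is trivial. Otherwise $p$ stays in $S$ during its $i$-th period, and at most $\gamma Nx(p,i)$ of its points appear. It is evicted with probability at most

$$\gamma\Big(6+\frac{120n}{\ln n}\Big)\,x(p,i)=O\Big(\frac{\log\log k}{\log\log\log k}\Big)\cdot x(p,i). \qquad\square$$

It remains to prove Lemma 4.5. The classes are numbered $0,\dots,L-1$. Set

$$q=\frac{40}{\ln n},\qquad b=\lceil\sqrt n\,\rceil,\qquad \kappa=\frac{qb}{4}.$$

When a point appears, we *mark* and select it independently with probability $q$. After every change that leaves at least $n$ active points, let $Q$ be the set of the $n$ highest ones. We choose a *core* $C\subseteq Q$ and a *witness* in $Q$ without looking at the marks. If the core has no marked point, we select the witness. So $Q$ always contains a selected point.

#### 4.3.1 Choosing the Core and the Witness

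*Case 1: some $v\in Q$ has at least $b$ active points that are older and higher.* We take these points as the core and $v$ as the witness.

*Case 2: there is no such point.* Number the points of $Q$ as $v_1,\dots,v_n$ from youngest to oldest. Let $\theta$ be the smallest class in $Q$, and define

$$h(a)=\min_{i\le a}\operatorname{class}(v_i)-\theta .$$

We call $v_a$ a *leader* if it is lower than all of $v_1,\dots,v_{a-1}$. In particular, $v_1$ is a leader. If $v_a$ is a leader and $a\le n-b$, then one of the next $b$ points is lower than $v_a$. So the next leader has index at most $a+b$ and a strictly smaller class. It follows that $h(a)\ge1$ for all $a\le n-b$.

At any time, the *shadow* of an active point $v$ consists of the $b$ highest active points that are older and lower than $v$, or of all such points if there are fewer than $b$.

**Claim 4.6.** *In Case 2, let $v_a$ be a leader with $a\le n-2b$. Its shadow consists of $b$ points of $Q$, each of class at least $\theta+h(a+2b)$. The next leader is the youngest point of this shadow.*

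*Proof.* At least $b$ of the points $v_{a+1},\dots,v_{a+2b}$ are lower than $v_a$. Hence the shadow has $b$ points, each at least as high as one of these. This gives the first statement.

The next leader is the youngest point of $Q$ that is older and lower than $v_a$. All other such points are older than it, so fewer than $b$ of them are higher than it. It therefore belongs to the shadow. □

We next look for a long stretch on which $h$ has no sharp drop. Let $J=\lfloor n/(2b)\rfloor-2$, and put

$$\lambda_i=\ln\frac{h(2bi)}{h(2b(i+1))}\qquad\text{for } i=1,\dots,J .$$

These numbers are non-negative, and their sum is at most $\ln L\le n$.

**Claim 4.7.** *For some $u\ge4$ there are $u$ consecutive numbers $\lambda_i,\dots,\lambda_{i+u-1}$ that are all at most $\kappa u$.*

*Proof.* Otherwise, for each $u\in\{4,\dots,J\}$, at least $\lfloor J/u\rfloor$ of the numbers exceed $\kappa u$. Then

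$$\sum_i\lambda_i\ \ge\ \kappa\sum_{u=4}^J\Big\lfloor\frac Ju\Big\rfloor\ \ge\ \frac{\kappa J}{2}\sum_{u=4}^J\frac1u\ =\ (1-o(1))\,\frac{qn\ln n}{32}\ >\ n ,$$

which is a contradiction. □

Fix such $i$ and $u$. The *chain* consists of the leaders with index in $[2bi,\,2b(i+u-1)]$. For a chain point $v_a$, the interval $[a,a+2b]$ lies within two consecutive blocks of length $2b$ from the stretch. Therefore

$$h(a)\le e^{2\kappa u}\,h(a+2b). \tag{4}$$

Let $y$ be the youngest and $z$ the oldest point of the chain. Their indices differ by at least $2b(u-2)\ge bu$.

The core consists of all active points that are neither younger than $y$ nor lower than $z$. It is a subset of $Q$. Since $z$ is a leader, the core contains every point whose index lies between those of $y$ and $z$. Hence it has at least $bu$ points.

A shadow is *established* when its owner appears or when the previous shadow changes. The witness is a chain point whose current shadow was established most recently.

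#### 4.3.2 Counting the Cores of a Witness

Fix a point $v$. The cores for which $v$ is the witness in Case 1 form a decreasing sequence of sets with at least $b$ points. By Observation 4.3, they cause $v$ to be selected with probability at most $e^{-qb}\le q$.

For Case 2 we also fix $u$ and write $\rho=e^{2\kappa u}=e^{qbu/2}$. A time is *relevant* if $v$ is the witness in Case 2 with parameter $u$. A shadow of $v$ is *relevant* if $v$ has it at a relevant time.

**Claim 4.8.** *There are at most $2n^2\rho$ relevant shadows.*

*Proof.* The set of active points that are older and lower than $v$ only shrinks, and relevant shadows have exactly $b$ points. So if we list the distinct relevant shadows in order of time, their lowest points descend strictly.

Define the *depth* of a shadow as the class of $v$ minus the class of its lowest point. It lies between 1 and $L$.

Consider a relevant time with set $Q$ and smallest class $\theta$, and let $v=v_a$. As $v$ is a leader, $\operatorname{class}(v)-\theta=h(a)$. By Claim 4.6 and (4), the current depth is at most

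$$h(a)-h(a+2b)\ \le\ (1-1/\rho)\,(\operatorname{class}(v)-\theta).$$

Suppose that at least $n$ further relevant shadows follow. The lowest points of the next $n$ of them are distinct and lower than $v$. They are older than $v$, so they are already active. They cannot all lie in $Q\setminus\{v\}$. The last of them is thus outside $Q$ and has class at most $\theta$, and the depth of its shadow is at least $\operatorname{class}(v)-\theta$.

Hence the depth grows by a factor of at least $e^{1/\rho}$ over any $n$ steps of the list. The list has at most $n(\rho\ln L+1)\le2n^2\rho$ entries. □

**Claim 4.9.** *At most $n^2$ pairs $(y,z)$ occur at the relevant times at which $v$ has a given shadow.*

*Proof.* Let $t_0$ be the time at which the shadow was established, and let $t_1\ge t_0$ be the first relevant time with this shadow. Consider any relevant time $t\ge t_1$ with the same shadow. By the choice of the witness, all points of the chain at time $t$ have been active, with unchanged shadows, since $t_0$.

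By Claim 4.6, we reach $z$ from $v$ by moving fewer than $n$ times from a point to the youngest point of its shadow. All these shadows can be taken at time $t_0$. This leaves at most $n$ possibilities for $z$.

The point $y$ is active at time $t_1$ and is at least as high as $v$. Since $v\in Q$ at time $t_1$, also $y\in Q$ at that time. This leaves at most $n$ possibilities for $y$. □

*Proof of Lemma 4.5.* For fixed $u$, $y$, and $z$, the cores form a decreasing sequence of sets with at least $bu$ points. By Observation 4.3, one of them has no marked point with probability at most $e^{-qbu}$. By Claims 4.8 and 4.9, the probability that $v$ is selected as a witness in Case 2 is at most

$$\sum_{u\ge4}2n^4\,e^{qbu/2}\,e^{-qbu}=O\big(n^4e^{-2qb}\big)\le q ,$$

because $qb\ge40\sqrt n/\ln n$ and $n$ is large. Adding the marking and Case 1 gives a total of at most $3q=120/\ln n$. □
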